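# The Last Mile of Anchor Screening: Lower Bounds for Selective Recursive Rank Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective Recursive Rank Matching (SRRM) adds shared random anchors to two point clouds, matches the enlarged clouds, fixes every matched pair of data points, and repeats. It was designed to approximate $W_2$ when the clouds are close. We show that, for independent anchors drawn from a compactly supported radial kernel, the selection rule itself can cause an unbounded relative error in this regime. On the unit interval, where the inner matching is exact, the worst-case output at a fixed small anchor radius has order exactly $W_2^{1/2}$. In each dimension $d\ge2$, again for a small radius, we obtain the lower bound $W_2^{1/2}$ for any number of axis-aligned runs merged by choosing among their edges. We obtain $W_2^{2/3}$ for every sufficiently accurate inner solver, including an exact one. For continuous positive densities on the interval whose distribution functions differ almost everywhere, and a slowly shrinking radius, we identify the large-sample limit of SRRM. Along linear perturbations, with $k$ anchors per point and enough rounds, the output has order $W_2^{\theta_k}$ for an explicit $\theta_k\in(1/2,1)$.

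## 1 Introduction

Optimal transport compares two point clouds through their cheapest matching. Since exact solvers can be expensive, many applications use a matching that is easy to construct and report its cost. Such a surrogate is most informative when its cost stays within a constant factor of the optimum, including when the optimum is small.

Recursive partitioning gives one family of surrogates [3, 6, 7]. Zhang, Wang and Zhang [13] study Recursive Rank Matching (RRM), which bisects both clouds at coordinate medians and pairs corresponding leaves. They observe that an early cut can separate close partners, and call the resulting loss the *last-mile problem*. Their remedy is the heuristic SRRM. It places $k$ anchors near every unresolved point, adds them to both clouds, and accepts a pair whenever two data points are still matched to each other. After $R$ rounds, the $u$ remaining points are matched by the Hungarian algorithm in time $O(u^3)$.

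SRRM performs well in the experiments of [13], but has no accuracy guarantee. This leaves two questions. Can enough rounds, anchors or merged plans make it a constant-factor surrogate? And what does it compute on large samples from regular densities?

For the first question, we construct examples in which one screening round already gives an unbounded ratio to $W_2$, whatever happens afterwards (Theorems 3.3–3.5). In two of them plain RRM is exact. The third shows that an exact inner solver does not help.

The cause is a conservation law. Put $q=2k+1$. Shared anchors do not change the net number of points that must cross any hyperplane, but they multiply the density of two similar clouds by about $q$. A good matching of the enlarged clouds therefore moves each point only about $1/q$ of the required distance. The accepted pairs are too short, and the unresolved points must make up the difference.

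For the second question, we derive a deterministic limit of the algorithm in dimension one, for a slowly shrinking anchor radius (Theorem 4.1). For nearby densities, the fraction of unresolved points decays like $(1-1/q)^R$, while the squared cost initially grows like $\lambda^R$. The growth stops at order $W_2^{2\theta_k}$ along linear perturbations (Theorem 4.2). Here
$$
\lambda=\Big(1-\frac1{q^2}\Big)\Big(1+\frac1q\Big)>1,
\qquad
\theta_k=\frac{\log\big(1+\frac1{2k}\big)}{2\log\big(1+\frac1{2k+1}\big)}. \tag{1}
$$
The loss also occurs for two independent uniform samples (Theorem 4.3).

Section 2 discusses related work. Section 3 gives the worst-case bounds, and Section 4 the large-sample analysis. Section 5 states the limitations. Proofs are in the Appendix.

**Notation.** A cloud is a finite multiset, identified with its counting measure. For measures of equal finite mass, $W_2^2$ is the minimum of $\int\|x-y\|^2d\gamma$ over couplings. For $n$-point clouds, $W_p(X,Y)$ means $W_p(X/n,Y/n)$. We write $\mathrm{RRM}$ and $\mathrm{SRRM}$ for the root mean squared length of the corresponding matchings. The symbol $\asymp$ denotes two-sided bounds up to constants.

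## 2 Related work

### 2.1 Recursive partitioning and plan merging

Matching by simultaneous bisection is due to Nurbekyan, Iannantuono and Oberman [7]. The Hilbert curve projection distance [6] uses a related ordering. BSP-OT [3] merges many partition matchings. Genest and Coeurjolly [4] merge them by an auction restricted to the proposed edges, and iterate this step to reach nearly exact assignments at scale. It is thus natural to try to improve SRRM through its inner solver. The theorems of [13] concern RRM without screening, and we know of no earlier analysis of the screening step.

### 2.2 Greedy matching

It is well known that fixing short edges early can force long edges later. Reingold and Tarjan [10] show that closest-pair greedy matching has worst-case ratio of order $n^{\log_2(3/2)}$ for total length. Greedy matching is studied for Poisson processes in [5] and for concave costs in [8]. Our examples also use the classical book-shifting phenomenon [11]: a small translation can be replaced by one long move of equal $L_1$ cost.

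These results do not apply directly to SRRM, which selects edges from a global matching and finishes with an exact solver. The effect of added density on transport cost is familiar from the Benamou–Brenier formula [2] and from comparisons of $W_2$ with weighted $\dot H^{-1}$ norms [9]. We use both ideas.

## 3 Worst-case limits of anchor screening

Section 3.1 specifies the algorithm. Section 3.2 treats the line, and Section 3.3 treats higher dimensions.

### 3.1 The screening framework

**Definition 3.1 (SRRM [13, Algorithm 2]).** Let $X,Y\subset\mathbb R^d$ have $n$ points each. A round acts on the unresolved parts $X',Y'$ as follows.

1. Generate $k\ge1$ anchors near each point of $X'$ and of $Y'$, forming a cloud $Z$.
2. Use an *inner solver* to match the source $X'+Z$ with the target $Y'+Z$.
3. Fix every edge joining $X'$ to $Y'$, and discard the anchors.

After $R$ rounds, the $u$ unresolved points on each side are matched optimally for the squared distance.

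The law of the anchors is left unspecified in [13]. All our results use the following model.

**Assumption 3.2 (Anchors).** Let $\kappa$ be a bounded, radial, radially nonincreasing probability density supported in the unit ball, and put $\kappa_\sigma=\sigma^{-d}\kappa(\cdot/\sigma)$. Given the past, the anchors of a round are independent, and those of a point $p$ have density $\kappa_\sigma(\cdot-p)$.

This includes uniform and truncated Gaussian perturbations. In [13] the inner solver merges $K$ runs of RRM. When $d=1$, every run returns the monotone matching, which is optimal, so merging has no effect. In dimension one we therefore always take the inner solver to be the monotone matching.

### 3.2 The square-root law on the line

**Theorem 3.3 (Sharp worst case for $d=1$).**

(a) For all $X,Y\subset[0,1]$ and all parameters,
$$\mathrm{SRRM}^2\le W_1(X,Y)\le W_2(X,Y).$$

(b) Let $\sigma\le1/16$, and let $N\ge\max\{100,\|\kappa\|_\infty/\sigma\}$ and $m\ge1$ be integers. There are clouds $X,Y\subset[0,1]$ of size $n=Nm$ with $\mathrm{RRM}=W_2(X,Y)=q/(4kN)$ such that, with probability at least $1-N/(10\sqrt m)$, for every $R\ge1$,
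$$
\mathrm{SRRM}^2\ge\frac{\sigma}{800(1+\|\kappa\|_\infty)}\,W_2(X,Y).
$$

For fixed $\sigma$, the worst-case exponent is therefore exactly $1/2$. Taking $m=N^2$ gives $\mathrm{SRRM}/\mathrm{RRM}\ge c\,n^{1/6}$ with probability at least $0.9$.

### 3.3 Higher dimensions

An RRM run cycles through the vectors of an orthonormal frame and halves each cell along the current vector. A *selection merge* of $K$ runs is any bijection all of whose edges occur in at least one run. This includes the best such bijection.

**Theorem 3.4 (Merged RRM).** Let $d\ge2$, let $e$ be a unit vector, and let $0<\varepsilon\le1/100$. Let $\mu,\nu$ be atomless probability measures with bounded support on the line $\mathbb Re$. Suppose that their distribution functions in the coordinate $t=e\cdot x$ satisfy
$$F(t)=t,\qquad G(t)=t-\varepsilon\qquad(1/8\le t\le7/8).$$
Let $X_n,Y_n$ be uniformly bounded $n$-point clouds with $X_n/n\to\mu$ and $Y_n/n\to\nu$ weakly. Suppose the first round uses a selection merge of $K$ runs in fixed frames, and that every frame vector $v$ satisfies $|v\cdot e|\ge100\sigma$. Then, for any number $R\ge1$ of rounds, almost surely
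$$\liminf_{n\to\infty}\mathrm{SRRM}^2\ge\varepsilon/6 .$$

For axis-aligned runs, in any order of the axes, take $e$ to be the diagonal and $\sigma\le1/(100\sqrt d)$. If $X_n$ is equally spaced on a unit segment and $Y_n=X_n+\varepsilon e$, then $\mathrm{RRM}=W_2=\varepsilon$, whereas SRRM is asymptotically at least $\sqrt{\varepsilon/6}$.

Centering the clouds does not remove the example. Let $h$ be Lipschitz, equal to $1$ on $[1/10,9/10]$, with $h(0)=h(1)=\int_0^1h=0$. For small $\varepsilon$, the uniform law and its image under $t\mapsto t+\varepsilon h(t)$ satisfy the hypothesis. They have the same support and mean, and $W_2=\varepsilon\|h\|_2$.

The next result makes no assumption on how the inner solver works.

**Theorem 3.5 (Accurate inner solvers).** Let $d\ge2$ and $1\le\Lambda<q$. Let $X$ be an i.i.d. sample of size $n$ from the uniform law on $[0,1]^{d-1}\times\{0\}$, and let $Y$ be one from its translate by $\varepsilon e_1$. Suppose the total squared length of the first inner matching is at most $\Lambda$ times the optimum. For every sufficiently small $\sigma$ there are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and any $R\ge1$, almost surely
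$$
W_2(X,Y)\to\varepsilon,\qquad\liminf_{n\to\infty}\mathrm{SRRM}\ge c\,\varepsilon^{2/3}.
$$

The threshold $q$ is sharp for this example. The $qn$ inner edges have total displacement $(\varepsilon+o(1))n$ along $e_1$, so their total squared length is at least $(\varepsilon^2/q-o(1))n$. If $\Lambda>q$, the solver may therefore match each anchor to itself and $X$ optimally to $Y$. SRRM is then exact.

## 4 Large-sample behavior of SRRM

The preceding examples are singular. We now show that the loss persists for bounded positive densities, where it accumulates over the rounds. Throughout this section $d=1$, the number $k$ is fixed, and the anchor radius satisfies
$$\sigma_n\to0,\qquad n\sigma_n\to\infty .$$
The clouds $X,Y$ are independent i.i.d. samples of size $n$ from continuous positive densities $f,g$ on $[0,1]$. A capital letter denotes the primitive, vanishing at $0$, of the corresponding density.

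### 4.1 The population limit

Put $f_0=f$ and $g_0=g$, and define
$$
a_r=(k+1)f_r+kg_r,\qquad b_r=kf_r+(k+1)g_r,\qquad T_r=B_r^{-1}\circ A_r,
$$
$$
f_{r+1}=f_r\Big(1-\frac{g_r}{b_r}\circ T_r\Big),\qquad
g_{r+1}=g_r\Big(1-\frac{f_r}{a_r}\circ T_r^{-1}\Big). \tag{2}
$$

**Theorem 4.1 (Population limit).** Suppose $F\ne G$ almost everywhere on $[0,1]$. For every fixed $R$, in probability, $u/n\to\int f_R$ and
$$
\mathrm{SRRM}^2\to\sum_{r<R}W_2^2(f_r-f_{r+1},\,g_r-g_{r+1})+W_2^2(f_R,g_R). \tag{3}
$$

In the limit, a point is accepted with probability equal to the fraction of data points near its destination. Acceptance does not test whether the pair belongs to an optimal matching of $X$ and $Y$.

When $f_r$ and $g_r$ are close, a fraction of about $1-1/q$ survives each round. This is $2/3$ for $k=1$. The planar experiment with equal laws and $k=1$ in [13, Section 5.2] is outside our theorem, but its successive survival ratios lie between $0.60$ and $0.72$.

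### 4.2 The small-discrepancy exponent

**Theorem 4.2 (Exact exponent).** Under the hypothesis of Theorem 4.1, suppose $M^{-1}\le f,g\le M$ and $\eta:=\|\log(f/g)\|_\infty\le1$. Let $r_*$ be the largest integer with $(1+1/q)^{r_*}\eta\le1$. The following bounds hold with probability tending to one, with constants depending only on $k$ and $M$.

(a) If $R\le r_*$, then $u/n\asymp(1-1/q)^R$ and $\mathrm{SRRM}^2\asymp\lambda^RW_2^2(f,g)$.

(b) If $R\ge r_*$, where $R$ may depend on $n$, then
$$c\,\eta^{\theta_k-1}W_2(f,g)\le\mathrm{SRRM}\le C\eta^{\theta_k}.$$

In particular, let $g=f+\varepsilon h$, where $h$ is continuous, $\int h=0$, and the primitive of $h$ is nonzero almost everywhere. For small $\varepsilon>0$ and $R\ge r_*$, with constants that also depend on $h$,
$$\mathrm{SRRM}\asymp W_2(f,g)^{\theta_k}.$$

Part (a) gives the price of a smaller Hungarian step:
$$\mathrm{SRRM}/W_2\asymp(n/u)^{(1-\theta_k)/(2\theta_k)}.$$
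Adding anchors does not restore the linear rate, since $\theta_k\to1/2$ as $k\to\infty$. The following values are computed from (1).

| $k$ | $\theta_k$ | $\lambda$ | $\lambda^{10}$ | $\lambda^{20}$ |
|---|---|---|---|---|
| 1 | 0.705 | 1.185 | 5.5 | 29.9 |
| 2 | 0.612 | 1.152 | 4.1 | 16.9 |
| 5 | 0.548 | 1.082 | 2.2 | 4.8 |

The same growth factor appears when the discrepancy is only sampling noise.

**Theorem 4.3 (Equal laws).** Let $f=g=1$. For fixed $R$ and $\delta>0$, we have $u/n\to(1-1/q)^R$ in probability and
$$\mathbb P\big(\mathrm{SRRM}^2\ge(\lambda^R-\delta)\,W_2^2(X,Y)\big)\to1 .$$
If a deterministic number $R_n$ of rounds gives $u/n\to0$ in probability, then $\mathrm{SRRM}/W_2(X,Y)\to\infty$ in probability.

The bound $O(RKn\log n)+O(u^3)$ of [13] is subcubic only if $u=o(n)$. In this model, that requirement forces an unbounded ratio on a problem that RRM solves exactly.

## 5 Conclusion

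Under Assumption 3.2, anchor screening has a last-mile problem of its own, which an exact inner solver does not remove. On the line, the worst-case exponent is $1/2$ at a fixed anchor radius. For linear perturbations of positive densities and a shrinking radius, the exponent is $\theta_k$.

*Limitations and Future Work:* Our discrepancies are small compared with the diameter, but not compared with the spacing between points. The results therefore do not contradict the gains reported in [13] for very small perturbations of a single cloud. Returning the better of the screened and unscreened matchings avoids the loss when the latter is exact, although screening then gains nothing.

Theorem 3.4 does not cover merges that create new edges by local swaps. We do not know whether $2/3$ in Theorem 3.5 can be lowered to $1/2$. Section 4 is proved only for $d=1$, and its extension to higher dimensions is open.

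## Appendix

For clouds $X,Y$ of equal size on the line, write
$$D(t)=X(-\infty,t]-Y(-\infty,t].$$
Adding anchors to both clouds leaves $D$ unchanged. If $t$ is not one of the points, every matching has at least $|D(t)|$ edges crossing $t$. The monotone matching has exactly $|D(t)|$, all in the direction given by the sign of $D(t)$.

### Proof of Theorem 3.3

(a) If a round fixes $j$ edges crossing $t$, then $|D(t)|$ for the unresolved clouds decreases by exactly $j$. The final monotone matching uses exactly the remainder. The output therefore has total length $\int|D|=nW_1(X,Y)$. Each edge has length at most one, which proves (a).

(b) Put $\delta=1/(2N)$, $\tau=\delta/(2k)$ and $\varepsilon=\delta+\tau=q/(4kN)$. Let $X$ contain $m$ copies of $i\delta$ for $0\le i<N$, and let $Y=X+\varepsilon$. Then $\mathrm{RRM}=W_2=\varepsilon$.

Let $\mathcal J=[1/8,3/8]$, and consider the indices $i$ for which $[i\delta,i\delta+\tau]$ meets $\mathcal J$. Let $V_i$ count the first-round anchors in this interval. The copies of $i\delta$ in the source occupy $m$ consecutive ranks. So do the copies of $i\delta+\tau=(i-1)\delta+\varepsilon$ in the target. These blocks start after the ranks
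$$im+Z(-\infty,i\delta)\qquad\text{and}\qquad(i-1)m+Z(-\infty,i\delta)+V_i ,$$
respectively. Hence all but at most $|V_i-m|$ copies at each of the two sites are fixed to each other. Call these pairs *short*.

The function $\kappa_\sigma$ has total variation at most $2\|\kappa\|_\infty/\sigma$, so
$$\Big|\sum_{j\in\mathbb Z}\kappa_\sigma(z-j\delta)-\frac1\delta\Big|\le\frac{2\|\kappa\|_\infty}\sigma .$$
The intervals under consideration are more than $\sigma$ from the ends of both lattices. Integrating over them gives $|\mathbb EV_i-m|\le m\|\kappa\|_\infty/(N\sigma)\le m$. Since $V_i$ is a sum of independent indicators, $\mathbb E|V_i-\mathbb EV_i|\le\sqrt{2m}$. By Markov's inequality,
$$U:=\sum_i|V_i-m|\le(1+\|\kappa\|_\infty)\,m/\sigma$$
outside an event of probability at most $\sqrt2\,\sigma N/\sqrt m\le N/(10\sqrt m)$.

The set $\Gamma=\mathcal J\setminus\bigcup_i[i\delta,i\delta+\tau]$ has length at least $1/10$, and $D=m$ on $\Gamma$. Each point of $\Gamma$ is therefore crossed by at least $m$ output edges, none of them short.

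If at least $m/2$ edges span $\mathcal J$, the total squared length is at least $m/32$. Otherwise each point of $\Gamma$ is crossed by at least $m/2$ edges that are not short and have an endpoint in $\mathcal J$. There are at most $2U$ such edges, and their total length is at least $m/20$. By Cauchy–Schwarz, their total squared length is at least $m^2/(800U)$. In both cases, dividing by $n=Nm$ and using $\varepsilon\le1/N$ proves (b). ∎

### Proof of Theorem 3.4

By Hoeffding's inequality and the Borel–Cantelli lemma, applied to countably many test functions, the first-round anchors satisfy
$$Z/n\to\zeta:=k(\mu+\nu)*\kappa_\sigma$$
weakly, almost surely. We work on this event. Put $\alpha=\mu+\zeta$ and $\beta=\nu+\zeta$. Both have mass $q$, and both vanish on hyperplanes orthogonal to a frame vector.

**Step 1: convergence of cells.** Fix a run. For a binary address $w$, let $\alpha_w,\beta_w$ be the measures obtained from $\alpha,\beta$ by the corresponding sequence of bisections. The empirical cells with address $w$, divided by $n$, converge weakly to $\alpha_w$ and $\beta_w$.

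This follows by induction. Any subsequential limits of two sibling cells have equal mass, sum to the limit of their parent, and lie on opposite sides of a hyperplane orthogonal to the cutting vector. These properties determine them, because such hyperplanes are null.

**Step 2: the middle cells are translates.** For a frame vector $v$, put $t_v(x)=v\cdot x/(v\cdot e)$. On the ball of radius $\sigma$ about $te$ we have $|t_v-t|\le1/100$. Since $\kappa$ is centered, for $c\in[1/5,4/5]$,
$$\alpha\{t_v\le c\}=qc-k\varepsilon,\qquad\beta\{t_v\le c\}=qc-(k+1)\varepsilon .$$
Thus, for every frame vector $v$, the quartiles of $t_v$ are $c_j=j/4+k\varepsilon/q$ under $\alpha$ and $c_j+\varepsilon/q$ under $\beta$, for $j=1,2,3$.

Hyperplanes at different quartiles do not meet within distance $\sigma$ of the line. Hence the first cut is at the second quartile, and the next two cuts are at the first and third. Call the two depth-two cells between these cuts the *middle cells*.

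On the middle cells, $\alpha$ and $\beta$ both coincide with $\ell+2k\,\ell*\kappa_\sigma$, where $\ell$ is length measure on the whole line. This measure is invariant under translation along $e$. So for each middle cell and each of its descendants, $\beta_w$ is the translate of $\alpha_w$ by $\tau=(\varepsilon/q)e$.

**Step 3: data points are matched to data points.** By Steps 1 and 2, for every depth $h\ge2$,
$$
\limsup_n\frac1n\sum_{\text{middle edges }(x,y)}\|y-x-\tau\|\le q\,2^{-h}\sum_{|w|=h}\operatorname{diam}\operatorname{supp}\alpha_w .
$$
A level of cuts along $v$ at least halves the average width of the supports in direction $v$, and other cuts do not increase it. This standard argument (compare [12, Proposition 6]) shows that the right side tends to zero as $h\to\infty$.

Hence all but $o(n)$ middle edges have displacement $\tau+o(1)$. All but $o(n)$ data points lie within $o(1)$ of the line, and $\tau$ is parallel to the line. Since $d\ge2$, the line is $\zeta$-null, so only $o(n)$ anchors lie within $o(1)$ of it. Moreover, by Step 1, all but $o(n)$ points of $X_n$ with $c_1<e\cdot x<c_3$ belong to middle cells.

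Consequently, all but $o(n)$ of these points are matched to points of $Y_n$, with displacement $\tau+o(1)$. This holds for all $K$ runs simultaneously, and therefore for any selection merge. These pairs are fixed in the first round.

**Step 4: the remaining mass.** Any subsequential limit of the output couples $\mu$ with $\nu$. By Step 3 it translates $(c_1,c_3)$ onto $(c_1+\varepsilon/q,\,c_3+\varepsilon/q)$, which exhausts $\nu$ on the latter interval. To the left of these intervals, the source has mass $c_1$ and the target has mass $c_1-(1-1/q)\varepsilon$. The excess must travel at least $c_3-c_1=1/2$. The cost is at least $(1-1/q)\varepsilon/4\ge\varepsilon/6$. ∎

### Proof of Theorem 3.5

Let $\mu,\nu$ be the two laws, and define $\zeta,\alpha,\beta$ as above. The supports are bounded. So, almost surely, $W_2(X,Y)\to\varepsilon$ and the optimal inner cost divided by $n$ tends to $W_2^2(\alpha,\beta)$.

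**Step 1: anchors reduce the optimal cost.** We use the Benamou–Brenier inequality [2], [1, Theorem 8.3.1]. If a weakly continuous curve of compactly supported measures of equal mass solves $\partial_t\alpha_t+\operatorname{div}(v_t\alpha_t)=0$ in distributions, then
$$W_2^2(\alpha_0,\alpha_1)\le\int_0^1\!\!\int\|v_t\|^2\,d\alpha_t\,dt .$$
Let $\mu_t$ be $\mu$ translated by $t\varepsilon e_1$, and put $\alpha_t=\mu_t+\zeta$. Write $x=(x',x_d)$.

Fix $\delta>0$ with $\Lambda(1/q+2\delta)<1$. Choose $\psi\in C_c^\infty((0,1)^{d-1})$ with $0\le\psi\le1$, equal to one on a set of measure at least $1-\delta$. Let $\rho$ be the last marginal of $\kappa_\sigma$. If $\sigma$ and $\varepsilon$ are small, then above $\operatorname{supp}\psi$ the measure $\mu_t$ is surface measure on $\{x_d=0\}$, and $\zeta$ has density $2k\rho(x_d)$. Define
$$\Phi(s)=\mathbf 1_{s>0}-\int_{-\infty}^s\rho,\qquad\Psi(x)=\frac{2k}q\,\psi(x')\,\Phi(x_d).$$
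Since $\rho$ is even and nonincreasing in $|s|$, we have $|\Phi|\le\sigma\rho$.

The vector measure $\varepsilon(\mu_t-\partial_d\Psi)e_1+\varepsilon\,\partial_1\Psi\,e_d$ has divergence $\varepsilon\,\partial_1\mu_t=-\partial_t\alpha_t$. Its density with respect to $\alpha_t$ is
$$
\varepsilon\Big(1-\frac{2k}q\psi\Big)e_1\ \text{ on }\{x_d=0\},\qquad
\frac\varepsilon q\Big(\psi\,e_1+\partial_1\psi\,\frac\Phi\rho\,e_d\Big)\ \text{ elsewhere}.
$$
Therefore, when $\sigma^2\|\partial_1\psi\|_2^2\le\delta$,
$$
W_2^2(\alpha,\beta)\le\varepsilon^2\Big(\frac1{q^2}+\delta+\frac{2k}{q^2}+\sigma^2\|\partial_1\psi\|_2^2\Big)\le\varepsilon^2\Big(\frac1q+2\delta\Big).
$$
The first inner matching thus has total squared length at most $(\vartheta^2\varepsilon^2+o(1))n$, where $\vartheta^2=\Lambda(1/q+2\delta)<1$.

**Step 2: few points remain.** Let $u_1$ count the points of $X$ matched to anchors. For $h>0$, at most $(4k\|\rho\|_\infty h+o(1))n$ anchors satisfy $|z_d|\le h$. An edge from $X$ to any other anchor has squared length above $h^2$, so there are at most $(\varepsilon^2/h^2+o(1))n$ such edges. Taking $h=\varepsilon^{2/3}$ gives $u_1\le(C\varepsilon^{2/3}+o(1))n$, with $C$ independent of $\varepsilon$.

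**Step 3: they carry a fixed share of the displacement.** Every bijection from $X$ to $Y$ has total displacement $(\varepsilon+o(1))n$ along $e_1$. The first round fixes at most $n$ pairs, so by Cauchy–Schwarz these contribute at most $(\vartheta\varepsilon+o(1))n$. The other $u_1$ pairs contribute the rest. A second application of Cauchy–Schwarz gives
$$\liminf_n\mathrm{SRRM}^2\ge(1-\vartheta)^2\varepsilon^{4/3}/C .\qquad∎$$

### A law of large numbers for one round

From now on we work in the setting of Section 4. The unresolved points are dependent after the first round, so we need a form of regularity that survives screening.

For a power of two $L$, a *box* is an interval $I=[iL/n,(i+1)L/n)$. Let $P=P_n\subset[-1,2]$ be random clouds with $O(n)$ points, and let $\varphi$ be bounded and supported in $[0,1]$. Put
$$\Delta_L(P,\varphi)=\sum_I\Big|\frac{P(I)}n-\int_I\varphi\Big| .$$
A nonnegative quantity $Q$ is *negligible* if $\lim_{L\to\infty}\limsup_n\mathbb EQ/n=0$. We write $P\rightsquigarrow\varphi$ if $n\Delta_L(P,\varphi)$ is negligible. We use three elementary facts.

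- An i.i.d. sample from $f$ satisfies $X\rightsquigarrow f$, since $\limsup_n\mathbb E\Delta_L\le CL^{-1/2}$ by Cauchy–Schwarz.
- If $P\rightsquigarrow\varphi$, the distribution function of $P/n$ converges uniformly in probability to that of $\varphi$.
- If $P\rightsquigarrow\varphi$ and $C>\sup\varphi$, the number of points in boxes with more than $CL$ points is negligible.

**Lemma A.1.** Let $X,Y\subset[0,1]$ be random clouds of equal size at most $n$. Suppose $X\rightsquigarrow f$ and $Y\rightsquigarrow g$, where $f,g$ are continuous and positive on $[0,1]$. Suppose also that, for every $C$,
$$\operatorname{Leb}\{t\in[0,1]:|D(t)|\le C\}\to0\quad\text{in probability}. \tag{4}$$
Define $a,b,T$ from $f,g$ as in Section 4.1. Then the parts $X^*,Y^*$ fixed in one round satisfy
$$X^*\rightsquigarrow f\cdot\Big(\frac gb\circ T\Big),\qquad Y^*\rightsquigarrow g\cdot\Big(\frac fa\circ T^{-1}\Big).$$

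**Proof.** By symmetry it suffices to treat $Y^*$. List the source $X+Z$ as $x_1\le x_2\le\cdots$. Set $\xi_s=1$ if $x_s$ is a data point, and $\xi_s=0$ otherwise, including for indices beyond the list. Let $r(y)$ be the rank of $y\in Y$ in $Y+Z$. Then $y$ is fixed exactly when $\xi_{r(y)}=1$.

**Step 1: the anchors.** Given $X$ and $Y$, each $Z(I)$ is a sum of independent indicators. The sum over boxes of its expected absolute deviation from the conditional mean is therefore $O(n/\sqrt L)$. The conditional intensity of $Z$ is $k(X+Y)*\kappa_\sigma$. Since $\kappa_\sigma$ has total variation $O(1/\sigma)$,
$$\|n^{-1}X*\kappa_\sigma-f\|_1\le\Delta_L(X,f)+\frac{CL}{n\sigma}+\|f*\kappa_\sigma-f\|_1 ,$$
and likewise for $Y$. Hence $Z\rightsquigarrow k(f+g)$.

Replacing an anchor's density by its infimum on each box removes mass at most $CL/(n\sigma)$. We can therefore generate each anchor so that, with probability $1-o(1)$, it is *free*, meaning uniform in its box given that box. Let $\mathcal G$ record $X$, $Y$, the box of every anchor, which anchors are free, and the positions of the others. Given $\mathcal G$, the free anchors are independent and uniform in their boxes.

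**Step 2: shifting the ranks has little effect.** We show that, for each fixed $j\ge1$,
$$\sum_I\Big|\sum_{y\in Y\cap I}\big(\xi_{r(y)}-\xi_{r(y)+j}\big)\Big|\quad\text{is negligible}. \tag{5}$$
Choose $C_1>(k+1)\max(f+g)$ and $0<c_1<k\min_{[0,1]}(f+g)$. Call a box $I\subset[0,1]$ *good* if

- it has at most $C_1L$ points of $X+Y+Z$;
- it has at least $c_1L$ free anchors;
- $|D|>C_1L+j$ immediately to the left of $I$.

In a box with the first property but not the third, $|D|\le2C_1L+j$ throughout. By Step 1 and (4), $L$ times the number of other boxes meeting $[0,1]$ is therefore negligible. So is the number of points of $Y$ outside good boxes.

Choose a power of two $l\in(\sqrt L/2,\sqrt L]$, and divide each box into sub-boxes of length $l/n$. The points of $Y$ in sub-boxes with more than $C_1l$ points of $Y$ are also negligible in number. Omit both exceptional sets from (5). These omissions are $\mathcal G$-measurable.

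Fix a good box $I$, and condition on $\mathcal G$ and on all anchors outside $I$. The source ranks and the target ranks of points in $I$ form two intervals of length at most $C_1L$. Their starting points differ by more than $C_1L+j$. Hence, for every target rank $s$ of $I$, neither $s$ nor $s+j$ is a source rank of $I$. The labels $\xi_s$ and $\xi_{s+j}$ are thus determined by the conditioning. Put $w_s=\xi_s-\xi_{s+j}$.

We bound the conditional second moment of $\sum_yw_{r(y)}$, summed over the retained points of $I$. For all but $O(Ll)$ pairs $y\le y'$, there is a whole sub-box between $y$ and $y'$, and another in $I$ to the right of $y'$.

For such a pair, condition further on which free anchors lie in the union of these two sub-boxes, and on the positions of all other anchors. Let $V$ be the number of free anchors in the union. Now $r(y)$ is fixed, while $r(y')$ is a constant plus a $\mathrm{Bin}(V,1/2)$ variable. This law is unimodal, and its largest atom is at most $(V+1)^{-1/2}$. Its total variation distance from its shift by $j$ is therefore at most $j(V+1)^{-1/2}$. The same quantity bounds the absolute conditional mean of $w_{r(y)}w_{r(y')}$.

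Before this last conditioning, $V$ is binomial with mean at least $2c_1l$. Thus $\mathbb E(V+1)^{-1}\le(2c_1l)^{-1}$, and
$$\mathbb E\Big(\sum_yw_{r(y)}\Big)^2\le C\big(Ll+jL^2l^{-1/2}\big)\le C_jL^{7/4}.$$
There are at most $n/L$ good boxes. Their expected contribution to (5) is $O(nL^{-1/8})$, which proves (5).

**Step 3: averages over shifts.** Put $p=f/a$, extended continuously by constants outside $[0,1]$. We show that, as $J\to\infty$ through powers of four,
$$\limsup_n\frac1n\,\mathbb E\sum_{y\in Y}\Big|\frac1J\sum_{j=0}^{J-1}\xi_{r(y)+j}-p(T^{-1}y)\Big|\to0. \tag{6}$$
Take $L=\sqrt J$ and put $e_I=\sum_{x_s\in I}(\xi_s-p(x_s))$. Since $X\rightsquigarrow pa$, $X+Z\rightsquigarrow a$, and $p$ is uniformly continuous, $\sum_I|e_I|$ is negligible. So is the number $Q$ of source points in boxes with more than $C_1L$ source points.

A window of $J$ consecutive ranks consists of whole boxes and at most two partial boxes. Each point, and each nonempty box, is contained in at most $J$ windows. Summing over the windows inside the list gives
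$$\sum_s\Big|\frac1J\sum_{j=0}^{J-1}\big(\xi_{s+j}-p(x_{s+j})\big)\Big|\le\sum_I|e_I|+Q+\frac{2C_1L}J\,qn ,$$
which is negligible. At most $J$ windows run past the end of the list.

For fixed $j$ we have $\sum_s(x_{s+j}-x_s)\le3j$, so $\sum_s|p(x_{s+j})-p(x_s)|=o(n)$. Finally, the distribution functions of $(X+Z)/n$ and $(Y+Z)/n$ converge uniformly to $A$ and $B$. These are strictly increasing on $[0,1]$, and all points lie in $[-\sigma,1+\sigma]$. Hence $\max_y|x_{r(y)}-T^{-1}y|\to0$ in probability. This proves (6).

**Step 4: conclusion.** Fix $J$, and let $L$ vary independently again. By (5), replacing $\xi_{r(y)}$ by $J^{-1}\sum_{j<J}\xi_{r(y)+j}$ in the counts $Y^*(I)$ causes a negligible total error. Replacing this average by $p(T^{-1}y)$ causes at most the error in (6). Since $Y\rightsquigarrow g$ and $p\circ T^{-1}$ is continuous,
$$\sum_I\Big|\sum_{y\in Y\cap I}p(T^{-1}y)-n\int_Ig\cdot(p\circ T^{-1})\Big|$$
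is negligible. Let $n$, then $L$, then $J$ tend to infinity. ∎

### Proof of Theorem 4.1

Let $H_r=F_r-G_r=A_r-B_r$, and put
$$\Pi_r(s)=\frac{f_r}{a_r}\big(A_r^{-1}s\big)\,\frac{g_r}{b_r}\big(B_r^{-1}s\big)\in\Big(0,\frac14\Big].$$
Changing variables in (2) gives
$$F_r(t)-F_{r+1}(t)=\int_0^{A_r(t)}\Pi_r,\qquad G_r(t)-G_{r+1}(t)=\int_0^{B_r(t)}\Pi_r .$$
Consequently
$$H_{r+1}(t)=\big(1-\overline\Pi_r(t)\big)H_r(t), \tag{7}$$
where $\overline\Pi_r(t)$ is the average of $\Pi_r$ between $B_r(t)$ and $A_r(t)$. By induction, $f_r$ and $g_r$ are continuous, positive and of equal mass, and $H_r\ne0$ almost everywhere.

Let $X_r,Y_r$ be the unresolved clouds after $r$ rounds, and let $D_r$ be their function $D$. If $X_r\rightsquigarrow f_r$ and $Y_r\rightsquigarrow g_r$, then $D_r/n\to H_r$ uniformly in probability, so (4) holds. Lemma A.1 gives $X_{r+1}\rightsquigarrow f_{r+1}$ and $Y_{r+1}\rightsquigarrow g_{r+1}$.

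The pairs fixed in any one round form a monotone matching, and hence an optimal one between their endpoints. The final matching is also optimal. Continuity of the optimal cost under weak convergence on $[0,1]$ gives (3). ∎

### Proof of Theorem 4.2

Put $\omega=1+1/q$, $\ell_r=\log(f_r/g_r)$ and $w_r=\tanh(\ell_r/2)=(f_r-g_r)/(f_r+g_r)$. Then
$$\frac{f_r}{a_r}=\frac{1+w_r}{q+w_r},\qquad\frac{g_r}{b_r}=\frac{1-w_r}{q-w_r},$$
and (2) becomes
$$f_{r+1}=\frac{2k\,f_r}{q-w_r\circ T_r},\qquad g_{r+1}=\frac{2k\,g_r}{q+w_r\circ T_r^{-1}}. \tag{8}$$
By convexity of $\operatorname{artanh}$ on $[0,1)$,
$$\|\ell_{r+1}\|_\infty\le\|\ell_r\|_\infty+2\operatorname{artanh}\big(\|w_r\|_\infty/q\big)\le\omega\|\ell_r\|_\infty .$$
For $r\le r_*$ we therefore have $\|w_r\|_\infty\le\omega^r\eta/2\le1/2$, and $\sum_{r\le r_*}\|w_r\|_\infty$ is bounded in terms of $k$.

In this range, $\Pi_r=q^{-2}+O(\|w_r\|_\infty)$ and $c\le\Pi_r\le1/4$. Multiplying the factors in (7) and (8) gives, pointwise,
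$$f_r\asymp g_r\asymp(1-1/q)^r,\qquad|H_r|\asymp(1-q^{-2})^r|H_0| .$$
The same bounds hold for $f_r-f_{r+1}$, $g_r-g_{r+1}$ and $|H_r-H_{r+1}|$.

Suppose $\varphi,\psi$ have equal mass on $[0,1]$ and are both comparable to a constant $\rho$. Their monotone transport map $U$ satisfies $\Psi(Ux)-\Psi(x)=\Phi(x)-\Psi(x)$. Hence $|Ux-x|\asymp|\Phi(x)-\Psi(x)|/\rho$, and
$$W_2^2(\varphi,\psi)\asymp\rho^{-1}\int(\Phi-\Psi)^2. \tag{9}$$
Since $(1-q^{-2})^2/(1-1/q)=\lambda$, it follows that, for $r\le r_*$,
$$W_2^2(f_r,g_r)\asymp W_2^2(f_r-f_{r+1},\,g_r-g_{r+1})\asymp\lambda^rW_2^2(f,g).$$
Summing the geometric series in (3) proves (a).

By (1), $1-1/q=\omega^{-2\theta_k}$ and $\lambda=\omega^{2-2\theta_k}$. Also $\omega^{r_*}\asymp1/\eta$, and (9) gives $W_2(f,g)\le C\eta$.

If $R\ge r_*$, the output contains some matching of $X_{r_*}$ with $Y_{r_*}$. Its contribution to $\mathrm{SRRM}^2$ is asymptotically at least
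$$W_2^2(f_{r_*},g_{r_*})\asymp\eta^{2\theta_k-2}W_2^2(f,g).$$
It is asymptotically at most $\int f_{r_*}\asymp\eta^{2\theta_k}$, because all edges have length at most one. The earlier rounds contribute $O(\lambda^{r_*}\eta^2)=O(\eta^{2\theta_k})$. This proves (b).

For $g=f+\varepsilon h$ we have $\eta\asymp\varepsilon$, and $W_2(f,g)\asymp\varepsilon$ by (9). ∎

### Proof of Theorem 4.3

Here "in measure" refers to the product of probability and Lebesgue measure in $t\in[0,1]$. Write $d_r=D_r/\sqrt n$ and $\rho_r=(1-1/q)^r$. By Donsker's theorem, $d_0$ converges in law to $\sqrt2$ times a Brownian bridge. The proof of Theorem 3.3(a) gives $|d_r|\le|d_0|$, so $\sup|d_r|$ is bounded in probability.

**Step 1: windows of length $n^{-1/2}$.** If $P\rightsquigarrow\rho$ for a constant $\rho$ on $[0,1]$, then for every $C$,
$$\sup_{0\le s\le C}\big|n^{-1/2}P(t,\,t+s/\sqrt n\,]-\rho s\big|\to0\quad\text{in measure}. \tag{10}$$
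For fixed $s$, decompose the window into whole boxes and two partial boxes. The integral of the error over $t\in[0,1-s/\sqrt n]$ is at most $s\Delta_L(P,\rho)+O(L/\sqrt n)$. This proves convergence for fixed $s$, and monotonicity in $s$ gives uniformity.

**Step 2: induction on the rounds.** We claim that $X_r\rightsquigarrow\rho_r$, $Y_r\rightsquigarrow\rho_r$, and
$$d_r-(1-q^{-2})^rd_0\to0\quad\text{in measure}. \tag{11}$$
This holds for $r=0$. If it holds for $r$, then (4) follows, because the bridge has no atom at zero at any $t\in(0,1)$. By Lemma A.1 and its Step 1, the fixed clouds have limit density $\rho_r/q$ and the enlarged clouds have limit density $q\rho_r$, both in the sense of $\rightsquigarrow$. The unresolved clouds therefore have limit density $\rho_{r+1}$.

If $D_r(t)>0$, the inner edges crossing $t$ end at the first $D_r(t)$ target points to the right of $t$. Apply (10) to the target and to its fixed points. It shows that $q^{-2}D_r(t)+o(\sqrt n)$ of these edges are fixed, in measure. If $D_r(t)<0$, apply the same argument to the source. This proves (11) for $r+1$.

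**Step 3: the cost.** Let $E_r$ be the total squared length of the monotone matching of $X_r$ with $Y_r$. Then
$$E_r=2\iint_{t<t'}N_r(t,t')\,dt\,dt',$$
where $N_r(t,t')$ counts the edges crossing both points. It equals $(D_r(t)-Y_r(t,t'])_+$ when $D_r(t)\ge0$, and $(|D_r(t)|-X_r(t,t'])_+$ otherwise.

Substitute $t'=t+s/\sqrt n$ and restrict to $s\le C$. By (10),
$$E_r\ge2\int_0^1\!\!\int_0^C\big(|d_r(t)|-\rho_rs\big)_+\,ds\,dt-o_{\mathbb P}(1).$$
For large $C$, the event $\sup|d_0|\le C\rho_r$ has probability arbitrarily close to one. On this event the double integral, including the factor $2$, equals $\rho_r^{-1}\int d_r^2$. By (11),
$$E_r\ge\lambda^r\int d_0^2-o_{\mathbb P}(1).$$

For $r=0$, asymptotic equicontinuity of the empirical process makes (10) uniform over windows inside $[0,1]$. Thus, with probability tending to one, the restriction $s\le C$ loses nothing on the event $\sup|d_0|<C-1$. It follows that
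$$nW_2^2(X,Y)=E_0=\int d_0^2+o_{\mathbb P}(1).$$
The integral converges in law to an almost surely positive variable.

Whenever $R\ge r$, we have $n\,\mathrm{SRRM}^2\ge E_r$. Taking $r=R$ proves the first assertion. If $u/n\to0$ in probability, then $R_n\to\infty$ by Step 2. The lower bound then holds for every fixed $r$, and the ratio diverges. ∎
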